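\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ex}{Example}
\newtheorem*{excont}{Example 1 (continued)}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\id}{\mathrm{id}}

\title{\bf Reachability of Consensus and the Rank of Automata:\\
A Randomized Algorithm with Almost Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a system that switches among $m$ stochastic $n\times n$ matrices can be driven to consensus and, more generally, how small the rank of a limit of products of these matrices can be. We reduce both questions to computing the rank of semi-automata, and show that logarithmically many linear tests suffice for each of them. This gives the smallest rank in deterministic time $O(mn^2\log n)$, whereas the best published bound for automata is $O(n^3+mn^2)$. Our main result is a Monte Carlo algorithm for matrices given as read-only lists of their positive entries. It computes the smallest rank, and hence decides reachability of consensus, in time $O(mn^2\log^2 n)$ with $O(n\log n)$ words of working memory, in place of the quadratic memory of the classical test.
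\end{abstract}

\section{Introduction}

In a consensus system, each of $n$ agents repeatedly replaces its value by a weighted average of the values that it receives. When a scheduler chooses the pattern of communication among finitely many, the values evolve as
\begin{equation}\label{sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,
\end{equation}
where $M=\{A_1,\dots,A_m\}$ is a set of row-stochastic matrices and $\sigma$ is the switching sequence. Chevalier, Hendrickx and Jungers \cite{CHJ} studied the following question.

\begin{prob}\label{pb1}
Given $M$, can $\sigma$ be chosen so that every trajectory of System (\ref{sys}) tends to a multiple of the all-ones vector $\mathbf 1$?
\end{prob}

Their main theorem solves Problem \ref{pb1} in time $O(mn^4)$, by a search in a digraph that has one node for each pair of agents. They left open whether this cost is optimal. However the search is organized, marking the nodes of this digraph takes memory of order $n^2$. For a few sparse matrices, this is far more than the size of the system.

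When consensus is out of reach, one would also like to know how many degrees of freedom of $x_0$ must survive. We therefore consider a quantitative version of the question.

\begin{prob}\label{pb2}
Given $M$, compute the \emph{limit rank} $\rho(M)$, the smallest rank of a matrix in the closure of the set of products of matrices of $M$.
\end{prob}

Problem \ref{pb1} asks whether $\rho(M)=1$ (Proposition \ref{rankone}). We solve both problems in time $mn^2$ up to logarithmic factors and, if randomization is allowed, without storing anything about pairs of agents. The proof has two steps. We first replace $M$ by strongly connected semi-automata with $m$ letters and at most $n$ states in total. We then compute the rank of these semi-automata by a new method.

\subsection{Synchronizing Automata and Their Rank}

A \emph{semi-automaton} consists of a finite set $Q$ of states and finitely many maps $Q\to Q$, called letters. Equivalently, it is a set of stochastic matrices with entries in $\{0,1\}$. Its \emph{rank} is the smallest size of the image of a composition of letters, and this equals the limit rank of its matrices. It is \emph{synchronizing} if its rank is one.

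The digraph of pairs decides synchronization in time $O(mn^2)$ and quadratic memory \cite{Cerny,Eppstein}. A recent survey \cite{Szykula} still lists this as the best known algorithm. The problem is NL-complete \cite{KRmfcs}, so very little memory suffices if superpolynomial time is accepted. Computing the rank has been more expensive than testing whether it is one. Rystsov \cite{Rystsov} gave an $O(m^4n^4)$ algorithm. Kiefer and Ryzhikov \cite{KR}, whose work is the closest to ours, obtained time $O(n^3+mn^2)$ and memory $O(n^2)$.

The natural way to find the rank is to shrink the image of $Q$ repeatedly. This may take $n-1$ rounds, each with its own search for a word. Our main new ingredient is a procedure that needs at most $\log_2 n+1$ searches. Between searches it uses only the words read along one spanning tree. With these it builds a transitive permutation group on the current image, and the group turns any single merger of two states into a halving of the image.

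\subsection{Related Problems and Cost Model}

By \cite[Proposition 2]{CHJ}, Problem \ref{pb1} is equivalent to almost sure convergence under i.i.d.\ switching in which every matrix has positive probability. Our algorithms therefore decide this property too.

A neighbouring question is primitivity, the existence of a positive product. For matrices with no zero row and no zero column, tests of cost $O(mn^2)$ were given by Protasov and Voynov \cite{PV} and by Wu and Zhu \cite{WZ}. The latter authors use synchronizing automata and also treat products with a positive column, under the name of ergodicity. For this reason we claim no priority for the time bound $O(mn^2)$ for Problem \ref{pb1} alone. Our contributions are the memory bound and the solution of Problem \ref{pb2}.

Only the positions of the positive entries matter. Except in Section \ref{s:lower}, the input is read-only and gives, for each row of each matrix, the list of these positions. We write $N$ for their total number, so that $mn\le N\le mn^2$. Memory means working memory, counted in words of $O(\log(mn))$ bits. An arithmetic operation on words, an access to the input and the drawing of a uniform random integer of word size each take unit time. We assume $n\ge2$.

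\subsection{Outline}

Section \ref{s:classical} collects known results. Section \ref{s:reduction} passes from stochastic matrices to semi-automata. Section \ref{s:groups} shows that few searches are needed, and Section \ref{s:witness} implements them. Section \ref{s:lower} gives a lower bound. For arbitrary finite sets of stochastic matrices, we prove the following.
\begin{itemize}
\item A Monte Carlo algorithm solves Problems \ref{pb1} and \ref{pb2} in time $O(mn^2\log^2n)$ and memory $O(n\log n)$. It errs with probability at most $1/n$, and never when it reports that consensus is reachable (Theorem \ref{main}(a)).
\item Deterministic algorithms with memory $O(n^2)$ solve Problem \ref{pb2} in time $O(mn^2\log n)$ and Problem \ref{pb1} in time $O(mn^2)$ (Theorem \ref{main}(b)).
\item If the matrices are given as full arrays, time $\Omega(mn^2)$ is necessary (Proposition \ref{lower}).
\end{itemize}
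For a fixed alphabet, the first algorithm improves both the time and the memory of \cite{KR} by a factor $n$, up to logarithms. The deterministic rank algorithm is faster than that of \cite{KR} when $m=o(n/\log n)$.

\section{Classical Results}\label{s:classical}

Words are read from left to right. For $w=w_1\dots w_l$ we write $A_w=A_{w_1}\cdots A_{w_l}$. Maps act on the right, so that $qfg$ is obtained from $q$ by applying $f$ and then $g$. In a semi-automaton $\mathcal A$ we use the same symbol for a word and for its map, and we write $\rk(\mathcal A)$ for the rank.

\begin{thm}[{\cite[Proposition 1]{CHJ}}]\label{chj}
Problem \ref{pb1} has a positive answer exactly when some product $A_w$ has a column whose entries are all positive.
\end{thm}

\begin{thm}[{\v C}ern\'y, Eppstein \cite{Cerny,Eppstein}]\label{pairs}
Whether a semi-automaton with $n$ states and $m$ letters is synchronizing can be decided in time $O(mn^2)$.
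\end{thm}

This test searches the digraph of pairs backwards. It uses $O(n^2)$ words in addition to a table of the inverse transitions, which has size $O(mn)$.

\begin{thm}[Schwartz, Zippel \cite{Schwartz,Zippel}]\label{sz}
A nonzero polynomial of total degree at most $d$ over the field $\mathbb F_p$ vanishes at a uniformly random point with probability at most $d/p$.
\end{thm}

We also use a standard fact on Markov chains. If all recurrent classes of a stochastic matrix $P$ are aperiodic, then $P^t$ converges, and the rank of the limit is the number of these classes.

\section{From Consensus to the Rank of Automata}\label{s:reduction}

We first check that Problem \ref{pb2} contains Problem \ref{pb1}.

\begin{prop}\label{rankone}
Problem \ref{pb1} has a positive answer if and only if $\rho(M)=1$.
\end{prop}
\begin{proof}
A stochastic matrix with a positive column has a single recurrent class, which is aperiodic. Its powers therefore tend to a matrix of rank one. Conversely, a stochastic matrix of rank one has equal rows and hence a positive column. Every product close enough to it has a positive column too. Theorem \ref{chj} concludes.
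\end{proof}

Let $S=\{1,\dots,n\}$, and write $i\xrightarrow{k}j$ when $(A_k)_{ij}>0$. These edges form a digraph on $S$. A \emph{final class} is a strongly connected component of this digraph that no edge leaves.

\begin{defi}[Quotient semi-automaton]
For a final class $C$, let $\sim$ be the finest equivalence relation on $C$ such that, for all $k$,
\begin{equation}\label{closure}
i\sim i',\quad i\xrightarrow{k}j,\quad i'\xrightarrow{k}j'\quad\Longrightarrow\quad j\sim j'.
\end{equation}
Its classes are called \emph{blocks}. The semi-automaton $M_C$ has the blocks as states. Its letter $k$ maps the block of $i$ to the block of $j$ whenever $i\xrightarrow{k}j$.
\end{defi}

The finest such relation exists because (\ref{closure}) is preserved by intersections. The semi-automaton $M_C$ is strongly connected.

\begin{ex}
Let $M$ consist of
\[
A_1=\begin{pmatrix}0&1&0&0&0\\0&0&1&0&0\\0&0&0&\frac12&\frac12\\1&0&0&0&0\\1&0&0&0&0\end{pmatrix},\qquad
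A_2=\begin{pmatrix}0&1&0&0&0\\0&1&0&0&0\\0&0&0&1&0\\0&0&0&1&0\\0&0&0&0&1\end{pmatrix}.
\]
The only final class is $S$. The blocks are $\{1\},\{2\},\{3\},\{4,5\}$, which we rename $1,2,3,4$. The first letter $\alpha$ of the quotient is the cycle $1\to2\to3\to4\to1$. The second letter $\beta$ maps $1,2$ to $2$ and maps $3,4$ to $4$.
\end{ex}

A \emph{selection} of a stochastic matrix $A$ is a map $a:S\to S$ with $A_{i,ia}>0$ for all $i$. Composing selections of $A_{w_1},\dots,A_{w_l}$ gives a selection of $A_w$. The selections of the matrices of $M$ are the letters of the associated semi-automaton of \cite{CHJ}. The next lemma applies to it the stability relation of Culik, Karhum\"aki and Kari \cite{CKK}, with an argument on minimal images known from the road colouring problem \cite{Trahtman}.

\begin{lem}\label{stable}
Let $C$ be a final class. Let $T$ be the monoid generated by the restrictions to $C$ of the selections of $A_1,\dots,A_m$. Call $v\in T$ \emph{minimal} if $|Cv|$ is as small as possible. Then every minimal map is constant on each block.
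\end{lem}
\begin{proof}
Write $i\approx j$ if $iv=jv$ for all minimal $v$. This is an equivalence relation, and it suffices to show that it satisfies (\ref{closure}). A product with a minimal factor is minimal. Hence $i\approx i'$ implies $ia\approx i'a$ for all $a\in T$.

Suppose that $i\xrightarrow{k}j$ and $i\xrightarrow{k}j'$. Take selections $a,a'$ of $A_k$ that agree outside $i$ and satisfy $ia=j$ and $ia'=j'$. Since $C$ is strongly connected, some minimal map has an image $I$ that contains $i$. Let $v$ be minimal. By minimality, $av$ and $a'v$ both map $I$ bijectively onto $Cv$. These bijections agree on $I\setminus\{i\}$, so they agree at $i$. Thus $jv=j'v$, and $j\approx j'$.

Finally, let $i\approx i'$, $i\xrightarrow{k}j$ and $i'\xrightarrow{k}j'$. For any selection $a$ of $A_k$ we get $j\approx ia\approx i'a\approx j'$.
\end{proof}

\begin{thm}\label{reduction}
We have $\rho(M)=\sum_C\rk(M_C)$, where $C$ ranges over the final classes. The final classes and their blocks can be computed in time $O(N+n\log n)$ and memory $O(n)$. After this, any transition of any $M_C$ is available in constant time.
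\end{thm}
\begin{proof}
Let $r=\sum_C\rk(M_C)$.

\emph{$\rho(M)\ge r$:} Let $\Pi$ be the matrix whose columns are the indicator vectors of the blocks of all final classes. If $i$ lies in the block $X$, then row $i$ of $A_w$ is supported in the block $Xw$. Row $i$ of $A_w\Pi$ is therefore the unit vector of $Xw$. So the rows of $A_w\Pi$ indexed by the final classes form a binary matrix of rank at least $r$. There are finitely many binary matrices of this size, so the same holds for $L\Pi$ whenever $L$ is a limit of products. Hence $L$ has rank at least $r$.

\emph{$\rho(M)\le r$:} We build a composition $v$ of selections. We first send the states into the final classes one after another; a state that has arrived there never leaves. Then we treat each final class $C$ in turn. Selections along a word of smallest image in $M_C$ send $C$ into $\rk(M_C)$ blocks. A composition of selections that is minimal on $C$ then leaves at most $\rk(M_C)$ states in $C$, by Lemma \ref{stable}. Later maps do not increase this number, so $|Sv|\le r$.

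Some positive power $e$ of $v$ is idempotent. It has at most $r$ fixed points, and it is a selection of some product $P$. Every recurrent class of $P$ is mapped into itself by $e$. It thus contains a fixed point $i$ of $e$, and $P_{ii}>0$. So $P$ has at most $r$ recurrent classes, all aperiodic, and $\lim_t P^t$ has rank at most $r$.

\emph{Algorithm:} Tarjan's algorithm \cite{Tarjan} and one more pass over the input give the final classes in time $O(N)$ and memory $O(n)$. The blocks are found by the merging method of Hopcroft and Karp \cite{HK}. Let $ia_k$ be the first position listed for row $i$ of $A_k$. Start from the partition into singletons. To \emph{join} two states that lie in different parts, merge these parts and push the pair onto a stack; joining two states of the same part does nothing. First join $ia_k$ and $j$ for every edge $i\xrightarrow{k}j$ in a final class. Then, while the stack is not empty, pop a pair $(i,j)$ and join $ia_k$ and $ja_k$ for every $k$.

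Every merger is forced by (\ref{closure}). Conversely, the final partition is generated by the pushed pairs, so it is respected by every $a_k$. It also puts $j$ in the part of $ia_k$ whenever $i\xrightarrow{k}j$. Hence it satisfies (\ref{closure}).

Fewer than $n$ pairs are pushed, so there are at most $N+mn\le2N$ joins. We store the label of the part of each state and relabel the smaller part at each merger, at a total cost of $O(n\log n)$. The image of a block under letter $k$ is the label of $ia_k$, where $i$ is a stored representative of the block.
\end{proof}

\section{Compression Based on Permutation Groups}\label{s:groups}

In this section $\mathcal A$ is a strongly connected semi-automaton with $m$ letters and a set $Q$ of $n\ge2$ states. We fix a state $o$. A map defined on a subset of $Q$ is \emph{realizable} if it is the restriction of the map of some word. Compositions and restrictions of realizable maps are realizable. We store a map as a table of its values, so a composition costs $O(n)$.

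\begin{defi}[Witness]
Let $u:Q\to Q$ be realizable, with image $J=Qu$. A \emph{witness} for $u$ is a word $w$ such that $|Jwu|<|J|$.
\end{defi}

We always have $|J|\ge\rk(\mathcal A)$. If $u$ has no witness, then $|Qw|\ge|Jwu|=|J|$ for all $w$, and so $|J|=\rk(\mathcal A)$. Replacing $u$ by $uwu$ as long as there is a witness $w$ would thus compute the rank, but it could use $n-1$ witnesses. To use fewer, we keep more information.

\begin{defi}[Configuration and core]
A \emph{configuration} is a pair $(u,H)$, where $u:Q\to Q$ is realizable and $H$ is a list of realizable permutations of $J=Qu$. Its \emph{core} $R\subseteq J$ is the orbit of the state $ou$ under the group generated by $H$.
\end{defi}

It is known that a transitive group and a non-injective map generate a map whose image has at most half of the points, because the maps of smallest image have fibres of equal size \cite{Neumann}. The following lemma is a constructive form of this halving that applies to a single orbit.

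\begin{lem}[Update]\label{update}
Given a configuration $(u,H)$ and a realizable map $g:J\to J$, one can compute a configuration $(u',H')$, with image $J'\subseteq J$, core $R'$ and $|H'|\le|H|+2$, by a step of one of two kinds.
\begin{itemize}
\item \emph{Extension:} $R\subseteq R'$, and every $q\in J'$ with $qg\in R$ belongs to $R'$.
\item \emph{Collapse:} $|J'|\le|J|-|R|/2$.
\end{itemize}
If $R=J$ and $g$ is not injective, the step is a collapse. The time is $O\big((|H|+1)(|J|-|J'|+1)\,n\big)$ and the memory is $O((|H|+1)n)$.
\end{lem}
\begin{proof}
Let $K=H\cup\{g,\id\}$, and let $f$ be the identity of $J$. As long as some $h\in K$ satisfies $|Jfhf|<|Jf|$, replace $f$ by $fhf$. When this loop stops, $hf$ restricts to a permutation of $Jf$ for every $h\in K$. If $g$ is not injective, the loop runs at least once, so $Jf\ne J$. There are two cases.

\emph{Case $R\subseteq Jf$ (extension).} Put $u'=uf$, so that $J'=Jf$. Let $H'$ consist of the restrictions to $J'$ of the maps $hf$, $h\in K$. In particular, $H'$ contains the restriction of $f$.

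Suppose that $h\in K$ and that $q$ and $qh$ both lie in $J'$. Then $q(hf)=(qh)f$, so $q$ and $qh$ lie in the same orbit of $H'$. Taking $q\in R$ and $h\in H$, we see that $R$ lies in a single orbit of $H'$. This orbit contains $(ou)f=ou'$, so it is $R'$. Taking $h=g$, we see that $R'$ contains every $q\in J'$ with $qg\in R$.

\emph{Case $R\not\subseteq Jf$ (collapse).} Fix $b\in R\setminus Jf$. For each $z\in R$ in turn, take an element $g_z$ of the group generated by $H$ such that $bg_z=z$. It is realizable, since the inverse of a permutation is one of its powers. As long as $z$ is the only preimage of $zf$ under $f$, replace $f$ by $fg_zf$.

The new map ends with $f$, so its image lies in $Jf$ and still misses $b$. Each replacement makes the image strictly smaller. Indeed, $b\notin Jf$ and $g_z$ is a permutation, so $z\notin Jfg_z$. As $z$ is the only preimage of $zf$, it follows that $zf\notin Jfg_zf$. Hence the loop for $z$ terminates.

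The new map also begins with $f$, so two states with the same image keep the same image. At the end, every $z\in R$ therefore lies in a fibre of $f$ with at least two elements. Summing over the nonempty fibres $F$ gives
\[
|J|-|Jf|=\sum_F(|F|-1)\ \ge\sum_{|F|\ge2}\frac{|F|}{2}\ \ge\ \frac{|R|}{2}.
\]
Put $u'=uf$ and $H'=\emptyset$.

If $R=J$ and $g$ is not injective, then $R\not\subseteq Jf$, so the second case occurs.

\emph{Cost.} The two loops together make at most $|J|-|J'|$ replacements. Testing the condition of the first loop costs $O(|K|n)$. To produce the maps $g_z$, build a spanning tree of the orbit $R$ rooted at $b$ and walk around it. At each move, multiply one stored permutation by a member of $H$ or by its inverse. This walk, and the final test for each $z$, cost $O(|R|n)$, and in a collapse $|R|\le2(|J|-|J'|)$.
\end{proof}

Each extension may lengthen the list $H$. We keep it short by a greedy version of the random subproducts of Babai, Cooperman, Finkelstein, Luks and Seress \cite{BCFLS}. Let $d=\lfloor\log_{4/3}n\rfloor+1$.

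\begin{lem}[Shortening]\label{shorten}
Given permutations $h_1,\dots,h_s$ of a set of at most $n$ points, one can compute at most $d$ products of them that generate a group with the same orbits. The time is $O(sdn)$ and the memory is $O((s+d)n)$.
\end{lem}
\begin{proof}
We choose the products one at a time. Consider the orbits of the group generated by those chosen so far. Call such an orbit $X$ \emph{open} if $Xh_i\ne X$ for some $i$, and let $i(X)$ be the largest such $i$. An orbit that is not open is an orbit of the whole group and never changes. We stop when no orbit is open.

Put $g_0=\id$. For $i=1,\dots,s$, choose $g_i$ among $g_{i-1}$ and $g_{i-1}h_i$ as follows. If $i(X)=i$, these two candidates cannot both map $X$ onto itself. So one of them satisfies $Xg_i\ne X$ for at least half of the orbits with $i(X)=i$, and we take that one. For $j>i(X)$ the permutation $h_j$ preserves $X$, so $Xg_{j-1}\ne X$ implies $Xg_j\ne X$.

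Thus $Xg_s\ne X$ for at least half of the open orbits. When we add $g_s$, each of these merges with another open orbit. The number of open orbits is therefore multiplied by at most $3/4$, and it is zero after $d$ rounds. Each round costs $O(sn)$.
\end{proof}

The maps $g$ that enlarge the core come from a spanning tree.

\begin{lem}[Sweep]\label{sweep}
There are words $t_q$, $q\in Q$, with $qt_q=o$ and the following property. After a preprocessing in time $O(mn^2)$, their maps can be produced one after another in total time $O(n^2)$, as often as desired. The memory is $O(n\log n)$.
\end{lem}
\begin{proof}
Grow a spanning tree directed towards $o$ by at most $n$ passes over all transitions. For $q\ne o$, store a letter $a(q)$ such that $qa(q)$ is the parent of $q$. Let $t_o$ be empty and let $t_q=a(q)\,t_{qa(q)}$. The map of a state is obtained from that of its parent by one composition.

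Traverse the tree depth first, always visiting last a child with a largest subtree. Discard the map of a state once the map of its last child is computed, or once it has been used if the state is a leaf. The map of an ancestor is then kept only while we are in the subtree of a child that is not its last. Such a subtree has at most half the size of the ancestor's subtree. So $O(\log n)$ maps are stored at any time.
\end{proof}

We can now describe the algorithm. It starts from $u=\id$ and $H=\emptyset$. The symbols $u$, $J$ and $R$ always refer to the current configuration. The algorithm repeats the following \emph{round}.
\begin{enumerate}
\item Run through the states $q$ and the maps $t_q$ as in Lemma \ref{sweep}. For each $q$, as long as $q\in J\setminus R$, apply Lemma \ref{update} with $g$ the restriction of $t_qu$ to $J$.
\item If now $R=J$, search for a witness $w$ for $u$. If none is found, stop and return $|J|$. Otherwise apply Lemma \ref{update} with $g$ the restriction of $wu$ to $J$.
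\end{enumerate}
Whenever an update leaves $|H|>2d$, the list is shortened by Lemma \ref{shorten}. This does not change $R$.

\begin{thm}\label{few}
Suppose that each search returns either a witness of length at most $n$ or the answer ``none''. Then the algorithm stops after at most $\log_2n+1$ searches. Its output is at least $\rk(\mathcal A)$, with equality if the answer ``none'' was correct. Apart from the searches, it is deterministic and uses time $O(mn^2+n^2\log n)$ and memory $O(n\log n)$.
\end{thm}
\begin{proof}
The claim on the output was shown after the definition of a witness.

\emph{Number of searches.} After a successful search, $R=J$ and $g$ is not injective. The update is then a collapse, and $|J'|\le|J|/2$. So at most $\log_2n$ searches succeed, and the first unsuccessful one ends the algorithm.

\emph{Number of updates.} Consider the positive integer
\[
\Phi=2|J|+|J\setminus R|=3|J|-|R|\le 3n .
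\]
An extension happens only in Step 1, for a state $q\in J\setminus R$ with $qg=ou\in R$. Afterwards $q$ is either outside $J'$ or in $R'$. Hence $J'\setminus R'\subseteq(J\setminus R)\setminus\{q\}$, and $\Phi$ decreases. After a collapse, $\Phi'<3|J'|\le3|J|-\frac32|R|<\Phi$. So there are at most $3n$ updates.

\emph{Number of rounds.} A state that is still in $J$ at the end of Step 1 was in $R$ at the end of its own turn. If it is no longer in $R$, then it belonged to the core just before a later collapse of the same step. A collapse with core $R$ removes at least $|R|/2$ states from $J$. Consequently, if Step 1 reduces $|J|$ from $k_0$ to $k_1$, its final core $R_1$ satisfies
\begin{equation}\label{core}
k_1-|R_1|\le2(k_0-k_1).
\end{equation}
Moreover, if Step 1 contains no collapse, it ends with $R=J$.

Take two consecutive rounds, neither of which is the last. Let $k_0,k_1,k_2$ be the values of $|J|$ before, between and after them. If one of them contains a search, then $k_2\le k_0/2$. Otherwise Step 1 of the second round contains a collapse. At the first such collapse the core contains $R_1$. By (\ref{core}),
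\[
k_2\le k_1-\frac{|R_1|}{2}\le k_0-\frac{k_1}{2}\le k_0-\frac{k_2}{2}.
\]
In both cases $k_2\le\frac23k_0$, so there are $O(\log n)$ rounds.

\emph{Cost.} Producing the maps $t_q$ and evaluating the witness cost $O(n^2)$ per round. We always have $|H|\le2d+2$, and $|J|$ decreases by less than $n$ in total. So all updates together cost $O(dn^2)$. Each shortening costs $O(d^2n)$ and is preceded by at least $d/2$ updates since the previous one, or since the start. So all shortenings cost $O(dn^2)$ as well. Adding the preprocessing of Lemma \ref{sweep} gives the time bound. At any moment $O(\log n)$ tables of size $n$ are stored.
\end{proof}

\begin{excont}
Take $o=1$, $t_4=\alpha$, $t_3=\alpha^2$ and $t_2=\alpha^3$. The first update, with $g=\alpha$, extends the core from $\{1\}$ to all four states. The word $\beta$ is a witness, and the resulting collapse gives $u=\beta$, $J=\{2,4\}$ and $R=\{2\}$. In the second round, $t_4u=\alpha\beta$ exchanges $2$ and $4$, so again $R=J$. Every word maps $\{2,4\}$ to $\{2,4\}$ or to $\{1,3\}$, so there is no further witness. Thus $\rho(M)=2$ and consensus is not reachable.
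\end{excont}

\section{Finding a Witness: Time and Memory}\label{s:witness}

We keep the notation of Section \ref{s:groups}. The absence of a witness is a linear condition, by an argument that goes back to Pin \cite{Pin}. Let $B_w$ and $U$ be the binary stochastic matrices of a word $w$ and of the map $u$. Let $\xi$ be the indicator row vector of $J$, and put
\[
D=|J|\,U-\mathbf 1\xi .
\]

\begin{lem}\label{linear}
If $w$ is not a witness, then $\xi B_wD=0$. If it is, some entry of $\xi B_wD$ equals $-|J|$. If a witness exists, there is one of length at most $n-1$.
\end{lem}
\begin{proof}
Since $\xi B_w\mathbf 1=|J|$, we have $\xi B_wD=|J|(\xi B_wU-\xi)$. Entry $j$ of $\xi B_wU$ counts the states of $J$ that $wu$ sends to $j$. If $w$ is not a witness, then $wu$ permutes $J$, and $\xi B_wU=\xi$. Otherwise some $j\in J$ is missed, and entry $j$ of $\xi B_wD$ is $-|J|$.

The rational spaces $V_l=\operatorname{span}\{\xi B_w:|w|\le l\}$ grow strictly until two consecutive ones are equal, and they are constant from then on. As $\dim V_0=1$, every $\xi B_w$ lies in $V_{n-1}$. So if no word of length at most $n-1$ is a witness, then $\xi B_wD=0$ for all $w$.
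\end{proof}

Part (b) of the next proposition adapts the randomized equivalence test for weighted automata of Kiefer, Murawski, Ouaknine, Wachter and Worrell \cite{KMOWW}. To recover the word in little memory, it uses recursive checkpointing \cite{Griewank}.

\begin{prop}\label{search}
A search that returns a witness of length at most $n$, or ``none'', can be carried out
\begin{itemize}
\item[(a)] deterministically and without error, in time $O(mn^2)$ and memory $O(n^2)$;
\item[(b)] given an integer $p>n$ of word size, by a randomized algorithm in time $O(mn^2\log n)$ and memory $O(n\log n)$. A returned word is always a witness. If $p$ is prime and a witness exists, the answer ``none'' has probability at most $(mn+1)/p$.
\end{itemize}
\end{prop}
\begin{proof}
(a) Run a breadth-first search on the ordered pairs of states, along the edges $(i,j)\to(ia,ja)$ for all letters $a$. Start from all pairs of distinct states of $J$, and stop at the first pair with $iu=ju$. The labels of the paths to such pairs are exactly the witnesses. The search finds a shortest one, which has length less than $n$ by Lemma \ref{linear}.

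(b) Number the letters $1,\dots,m$ and add a letter $0$ that acts as the identity. All computations are modulo $p$. Draw scalars $c_1,\dots,c_n$ and a column vector $z$ uniformly and independently. Put
\[
X_t=\sum_{a=0}^m c_t^{\,a}B_a,\qquad y_n=Dz,\qquad y_{t-1}=X_ty_t\quad(1\le t\le n).
\]
No matrix is stored. The vector $Dz$ takes time $O(n)$. Since $(B_ay)_i=y_{ia}$, passing from $y_t$ to $y_{t-1}$ takes time $O(mn)$ and memory $O(n)$. We compute
\begin{equation}\label{poly}
\xi y_0=\sum_{w\in\{0,\dots,m\}^n}c_1^{w_1}\cdots c_n^{w_n}\;\xi B_wDz,
\end{equation}
and answer ``none'' if it is zero.

Suppose that $p$ is prime and that a witness exists. By Lemma \ref{linear} and padding with the letter $0$, some $w$ in (\ref{poly}) is a witness. The vector $\xi B_wD$ has an entry $-|J|$, which is nonzero modulo $p$. Different words give different monomials in $c_1,\dots,c_n$. Hence (\ref{poly}) is a nonzero polynomial in the $c_t$ and the entries of $z$, of degree at most $mn+1$. Theorem \ref{sz} gives the error bound.

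If $\xi y_0\ne0$, put $\xi_0=\xi$. Given $\xi_{t-1}$ with $\xi_{t-1}y_{t-1}\ne0$, we have $\sum_ac_t^{\,a}\,\xi_{t-1}B_ay_t\ne0$. So in time $O(mn)$ we find a letter $w_t$ such that $\xi_t=\xi_{t-1}B_{w_t}$ satisfies $\xi_ty_t\ne0$. At the end $\xi B_wDz\ne0$, so $w$ is a witness by Lemma \ref{linear}. This does not require $p$ to be prime. We delete the letters $0$ and return $w$.

This last stage needs $y_1,\dots,y_n$ in the order opposite to that of their definition. To list $y_{s+1},\dots,y_t$ from $y_t$, output $y_t$ if $t=s+1$. Otherwise compute $y_l$ for $l=\lfloor(s+t)/2\rfloor$, list $y_{s+1},\dots,y_l$ recursively from $y_l$, and then list $y_{l+1},\dots,y_t$ recursively from $y_t$. The recursion has $O(\log n)$ levels. Each level stores $O(1)$ vectors at a time and makes at most $n$ multiplications by matrices $X_t$ in total.
\end{proof}

We now combine the two steps.

\begin{thm}\label{main}
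Let $M$ be a set of $m$ stochastic $n\times n$ matrices, given by read-only lists of the positions of their positive entries.
\begin{itemize}
\item[(a)] A randomized algorithm with time $O(mn^2\log^2n)$ and memory $O(n\log n)$ returns an integer that is always at least $\rho(M)$, and that equals $\rho(M)$ with probability at least $1-1/n$. In particular it solves Problem \ref{pb1} with this probability, and its positive answers are always correct.
\item[(b)] Deterministically, $\rho(M)$ can be computed in time $O(mn^2\log n)$ and memory $O(n^2)$. Problem \ref{pb1} can be decided in time $O(mn^2)$ and memory $O(n^2)$.
\end{itemize}
The same bounds hold for computing the rank of any semi-automaton with $n$ states and $m$ letters, and for deciding whether it is synchronizing.
\end{thm}
\begin{proof}
Apply Theorem \ref{reduction}, and let $n_C$ be the number of states of $M_C$. Then $\sum_Cn_C\le n$. A quotient with one state has rank one. We run the algorithm of Theorem \ref{few} on the other quotients, one after another, and add up all the ranks.

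(a) Let $P=4mn^3$. By random sampling and the Miller--Rabin test \cite{Rabin}, choose an integer $p\in[P,2P]$ that is prime with probability at least $1-1/(2n)$. This takes $O(1)$ words and time polynomial in $\log P$. Use Proposition \ref{search}(b) for the searches. The total time is
\[
O\Big(N+n\log n+\sum_Cmn_C^2\log^2n\Big)=O(mn^2\log^2n),
\]
and the memory is $O(n\log n)$. By Theorems \ref{reduction} and \ref{few}, the output is at least $\rho(M)$. There are at most $\sum_C(\log_2n_C+1)\le n$ searches, each with fresh random choices. If $p$ is prime, the probability that one of them errs is at most $n(mn+1)/P\le1/(2n)$. Proposition \ref{rankone} gives the claim on Problem \ref{pb1}.

(b) For $\rho(M)$, use Proposition \ref{search}(a) instead. For Problem \ref{pb1}, Theorem \ref{reduction} shows that the answer is positive exactly when there is a single final class $C$ and $M_C$ is synchronizing. Theorem \ref{pairs} decides this in time $O(mn^2)$.

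To avoid the table of inverse transitions, we run that test forwards. A semi-automaton is synchronizing exactly when every pair of states is merged by some word, since such words can be applied one after another. Equivalently, every final class of the digraph of pairs contains a pair $(i,i)$. Tarjan's algorithm checks this in time $O(mn^2)$ and memory $O(n^2)$, generating the edges when it needs them.

Finally, a semi-automaton is a set of stochastic matrices whose limit rank is its rank.
\end{proof}

\section{Matrices Given as Arrays: A Lower Bound}\label{s:lower}

Full arrays can be converted to lists in time $O(mn^2)$, so the time bounds of Theorem \ref{main} hold for them too. A standard sensitivity argument shows that in this format they are optimal for Problem \ref{pb1}, and optimal up to logarithmic factors for Problem \ref{pb2}.

\begin{prop}\label{lower}
Let $n\ge4$ be even. Any algorithm that accesses the matrices entry by entry and solves Problem \ref{pb1} with error probability at most $1/3$ reads, on some input, at least $mn^2/6$ entries in expectation.
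\end{prop}
\begin{proof}
Split $S$ into two halves, and match each state $j$ with a state $j^*$ of the other half. Take $m$ stochastic matrices such that $(A_k)_{ij}>0$ exactly when $i$ and $j$ lie in different halves. The blocks are the two halves and every letter exchanges them. So $\rho(M)=2$.

Choose a positive entry $(A_k)_{ij}$ and exchange it with the zero entry $(A_k)_{ij^*}$. The matrix remains stochastic. The digraph remains strongly connected, since each half has at least two states. Each half is still the support of an unchanged row, so it lies in one block. The changed row meets both halves. There is thus a single block, and the limit rank becomes one.

These $mn^2/2$ modifications concern disjoint pairs of entries. The algorithm behaves identically on $M$ and on a modified input until it reads an entry of the corresponding pair. On input $M$ it must therefore read an entry of each pair with probability at least $1/3$. Summing over the pairs gives the bound.
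\end{proof}

\section{Concluding Remarks}

Reachability of consensus can be decided, with randomization, in memory almost linear in the number of agents, at the price of a factor $\log^2n$ in time over the test on pairs for automata. The same algorithm returns the limit rank. Its deterministic version removes the cubic term from the cost of computing the rank of a semi-automaton, at the price of a factor $\log n$ on the other term.

Several questions remain. Randomness enters only through the search for a witness, and we do not know whether a deterministic algorithm can match Theorem \ref{main}(a). Our algorithms keep maps rather than words, so they give no new bound on the length of a shortest product with a positive column. Finally, Proposition \ref{lower} says nothing about sparse input. Whether synchronization over a fixed alphabet can be decided in time $o(n^2)$ \cite[Open Problem 13]{Szykula} is not settled here.

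\begin{thebibliography}{99}\small
\bibitem{BCFLS} L. Babai, G. Cooperman, L. Finkelstein, E. Luks and \'A. Seress. Fast Monte Carlo algorithms for permutation groups. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{Cerny} J. {\v C}ern\'y. Pozn\'amka k homog\'ennym experimentom s kone{\v c}n\'ymi automatmi. \emph{Mat.-Fyz. {\v C}asopis Sloven. Akad. Vied} 14, 1964.
\bibitem{CHJ} P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Reachability of consensus and synchronizing automata. \emph{Proc. 54th IEEE CDC}, 2015. arXiv:1505.00144.
\bibitem{CKK} K. Culik II, J. Karhum\"aki and J. Kari. A note on synchronized automata and road coloring problem. \emph{Internat. J. Found. Comput. Sci.} 13, 2002.
\bibitem{Eppstein} D. Eppstein. Reset sequences for monotonic automata. \emph{SIAM J. Comput.} 19, 1990.
\bibitem{Griewank} A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optim. Methods Softw.} 1, 1992.
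\bibitem{HK} J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.
\bibitem{KMOWW} S. Kiefer, A. S. Murawski, J. Ouaknine, B. Wachter and J. Worrell. On the complexity of equivalence and minimisation for $\mathbb Q$-weighted automata. \emph{Log. Methods Comput. Sci.} 9, 2013.
\bibitem{KRmfcs} S. Kiefer and A. Ryzhikov. The complexity of reachability problems in strongly connected finite automata. \emph{Proc. MFCS}, 2025. arXiv:2504.13784.
\bibitem{KR} S. Kiefer and A. Ryzhikov. Spectral and combinatorial methods for efficiently computing the rank of unambiguous finite automata. arXiv:2511.09703. Preliminary version in \emph{Proc. STACS}, 2025.
\bibitem{Neumann} P. M. Neumann. Primitive permutation groups and their section-regular partitions. \emph{Michigan Math. J.} 58, 2009.
\bibitem{Pin} J.-\'E. Pin. Utilisation de l'alg\`ebre lin\'eaire en th\'eorie des automates. \emph{Actes du 1er Colloque AFCET-SMF de Math\'ematiques Appliqu\'ees}, 1978.
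\bibitem{PV} V. Yu. Protasov and A. S. Voynov. Sets of nonnegative matrices without positive products. \emph{Linear Algebra Appl.} 437, 2012.
\bibitem{Rabin} M. O. Rabin. Probabilistic algorithm for testing primality. \emph{J. Number Theory} 12, 1980.
\bibitem{Rystsov} I. K. Rystsov. Rank of a finite automaton. \emph{Cybernet. Systems Anal.} 28, 1992.
\bibitem{Schwartz} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27, 1980.
\bibitem{Szykula} M. Szyku{\l}a. Synchronizing automata: open problems. arXiv:2608.24245, 2026.
\bibitem{Tarjan} R. Tarjan. Depth-first search and linear graph algorithms. \emph{SIAM J. Comput.} 1, 1972.
\bibitem{Trahtman} A. N. Trahtman. The road coloring problem. \emph{Israel J. Math.} 172, 2009.
\bibitem{WZ} Y. Wu and Y. Zhu. Primitivity and Hurwitz primitivity of nonnegative matrix tuples: a unified approach. \emph{SIAM J. Matrix Anal. Appl.} 44, 2023.
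\bibitem{Zippel} R. Zippel. Probabilistic algorithms for sparse polyn}omials. \emph{Proc. EUROSAM}, 1979.
\end{thebibliography}

\end{document}
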